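\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{The Memory Cost of Quantum Policies:\\ Exponential Query--Qubit Trade-offs Relative to Classical Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum policy gradient algorithms run a policy coherently and keep the whole trajectory in quantum memory. For classical policies in classically simulated environments, reversible computation removes most of this cost. This paper proves that for quantum policies the cost can be unavoidable, even when the environment is deterministic and the whole instance is a classical oracle. We study policies that draw $k$-bit actions by Fourier sampling, over a horizon $T$ between a large constant and $2^{\alpha k}$, where $\alpha>0$ is a small absolute constant. We obtain three worst-case lower bounds for algorithms with at most $\alpha Tk$ qubits. First, a unitary algorithm needs $2^{\alpha k}T$ queries to decide whether an episode is likely to be rewarded, although $\BigO(k)$ qubits and $\BigO(T)$ queries suffice if qubits can be measured and reset. This establishes Zhandry's barrier to eliminating intermediate measurements relative to a classical oracle. Second, even with measurements and unlimited classical memory, a promise problem about the value function needs $2^{\alpha k}T$ queries, although $\BigO(Tk)$ qubits and $\BigO(T)$ queries suffice. A constant factor in the number of qubits thus changes the query complexity of a partial Boolean function by a factor exponential in $k$. Third, in the same model and for $T2^{-\alpha k}\le\epsilon\le\alpha$, estimating a value or a one-parameter policy gradient to precision $\epsilon$ takes $\Omega(T/\epsilon^2)$ queries, as many as plain sampling.
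\end{abstract}

\section{Introduction}
Policy gradient methods for reinforcement learning (RL) spend their samples on estimating expectations over trajectories. If the environment can be queried in superposition, the number of episodes needed for precision $\epsilon$ drops from order $1/\epsilon^2$ to order $1/\epsilon$ \citep{Jerbi2023}. \citet{Bossens2024} extend this speedup to kernel policies and actor-critic algorithms. They also note its price. Their circuits reserve fresh registers for each of the $T$ time steps, so that $k$-bit states and actions occupy on the order of $Tk$ qubits. An agent that simply plays the episode can discard each state after acting on it.

One may hope that this price comes only from the circuit design. An environment that can be run in superposition is usually a program, and the standard black-box model of a program is a \emph{classical oracle}, that is, a truth table queried in superposition. For such oracles, one can save space by fixing the random seeds, keeping a few checkpoints and recomputing the rest \citep{Bennett1989}. This applies to one of the two kinds of policy considered by \citet{Bossens2024}, the Gaussian policy with a classically computed mean. It is not clear how to apply it to the other kind, a parametrised quantum circuit (PQC) whose actions are measurement outcomes.

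We prove that for general policies of the second kind there is no substitute for this technique. The proof also gives two results about quantum computation outside RL. It shows, relative to a classical oracle, that intermediate measurements cannot be eliminated efficiently in both space and time, which was known relative to a unitary oracle \citep{Zhandry2024}. It also gives a decision problem for which a constant-factor loss of qubits turns polynomially many queries into exponentially many.

\subsection{Why a quantum policy cannot be replayed}
A seeded policy returns the same action whenever it is given the same state and seed. A Fourier sampler has no seed, and a second run almost never repeats the first. The difficulty is to turn this observation into a bound for all algorithms. An algorithm holding the truth table need not use the sampler at all, and it can correlate itself with many table entries while using almost no memory.

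Our environment is a layered random graph with random signs on its edges, and a hidden bit is revealed at the end of any path through all layers. Edges are too sparse to guess, but the policy finds them from a rounded Fourier transform of the signed adjacency rows. We expand the state of an algorithm in the signs and show two things. To learn the hidden bit, the state must at some time contain the product of the signs along a complete path. A single amplitude of a query algorithm, however, has exponentially little Fourier weight on such products, so an algorithm with few qubits cannot cancel one later. Reading a hidden bit therefore leaves a lasting mark on the state. The marks prevent the interference on which Forrelation, amplitude estimation and amplitude amplification rely.

\subsection{Overview of the contributions}
Below, $\alpha>0$ and $T_0$ are absolute constants and $T_0\le T\le 2^{\alpha k}$. The lower bounds are worst-case query bounds for deterministic environments and Fourier policies given as classical oracles. They apply to algorithms with at most $\alpha Tk$ qubits.
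\begin{itemize}
\item Section~\ref{sec:policies} constructs the hard instances. It also records, using known techniques, that seeded policies keep the quadratic speedup with $\BigO(k\sqrt T+\log(1/\epsilon))$ qubits.
\item Section~\ref{sec:analysis} proves the main technical result, Theorem~\ref{th:main}. On the hard instances, and for up to $2^{\Omega(k)}$ queries, the first and second derivatives of the acceptance probability in the hidden bits obey bounds of the kind satisfied by shallow classical decision trees.
\item Theorem~\ref{th:unitary} shows that unitary algorithms need $2^{\alpha k}T$ queries for a task that takes $\BigO(k)$ qubits and $\BigO(T)$ queries with measurement and reset.
\item Theorem~\ref{th:exp} gives a promise problem that needs $2^{\alpha k}T$ queries even with measurements and unlimited classical memory, but only $\BigO(T)$ queries with $\BigO(Tk)$ qubits.
\item Theorem~\ref{th:value} and Corollary~\ref{cor:gradient} show that, for $T2^{-\alpha k}\le\epsilon\le\alpha$, the quadratic speedups for policy evaluation, policy gradient estimation and policy optimisation are lost.
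\end{itemize}
Table~\ref{tab:results} compares these bounds with what is possible when the trajectory fits in memory.

\begin{table}[htbp]
\centering
\caption{Query complexity for deterministic environments given as classical oracles, with $T_0\le T\le2^{\alpha k}$ and $T2^{-\alpha k}\le\epsilon\le\alpha$. The upper bounds follow from known techniques. The lower bounds are proved in this paper.}\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
\textbf{Task} & \textbf{Policy} & $\BigO(Tk)$ \textbf{qubits} & $\alpha Tk$ \textbf{qubits}\\
\midrule
Value to precision $\epsilon$ & seeded & $\BigO(T/\epsilon)$ & $\BigO(T/\epsilon)$\\
\midrule
Value $0$ or at least $0.9$, unitary algorithm & Fourier & $\BigO(T)$ & at least $2^{\alpha k}T$\\
Value Forrelation & Fourier & $\BigO(T)$ & at least $2^{\alpha k}T$\\
Value or one-parameter gradient to precision $\epsilon$ & Fourier & $\BigO(T/\epsilon)$ & $\Theta(T/\epsilon^2)$\\
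Value $0$ or at least $\epsilon$ & Fourier & $\BigO(T/\sqrt\epsilon)$ & $\Theta(T/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We write $N=2^k$ and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants that may change between occurrences. An algorithm solves a task if it succeeds with probability at least $2/3$ on every admissible instance.

\subsection{Deterministic environments and Fourier policies}
\begin{definition}\label{def:instance}
\textbf{Tabulated instance.} Let $\mathcal S=\{0,1\}^{2k}$ and $\mathcal A=\{0,1\}^k$. An instance consists of a transition table $P:\mathcal S\times\mathcal A\to\mathcal S$, a reward table $r:\mathcal S\to\{0,1\}$ and a feature table $f:\mathcal S\times\{0,1\}^k\to\{\pm1\}$. Its \textbf{Fourier policy} is
\begin{equation*}
\pi(a\vert s)=\vert\bra{a}\mathsf H^{\otimes k}\ket{\phi(s)}\vert^2,\qquad \ket{\phi(s)}=N^{-1/2}\sum_y f(s,y)\ket y ,
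\end{equation*}
where $\mathsf H$ is the Hadamard gate. An episode draws $a_t\sim\pi(\cdot\vert s_t)$ and sets $s_{t+1}=P(s_t,a_t)$. The value is $V(s)=\E[r(s_T)\mid s_0=s]$, and $V(d_0)$ is its average over a known starting distribution $d_0$. A \textbf{query} adds the addressed table entry bitwise modulo $2$ to an answer register. Both the table and the address may be in superposition.
\end{definition}

The Fourier policy is a Raw-PQC in the sense of \citet{Jerbi2021}, built on a diagonal phase feature map of the type used for quantum kernels \citep{Havlicek2019}. The transition, reward and policy evaluation oracles of \citet{Jerbi2023} and \citet{Bossens2024} each cost one query. We use an undiscounted terminal reward. A discount factor $1-1/T$ would only rescale values by a constant.

\subsection{Algorithms with limited quantum memory}\label{sec:model}
\begin{definition}
\textbf{$(M,q)$-algorithm.} An $(M,q)$-algorithm has a register of $M$ qubits and a classical record of unlimited size. It alternates $q$ queries with arbitrary input-independent quantum instruments on the register, each with finitely many outcomes. Outcomes are appended to the record, and all later operations and the output may depend on the record. The algorithm is \textbf{unitary} if every operation before its final measurement is unitary.
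\end{definition}

Instruments include measurement and reset, and gates are not counted. By refining outcomes, we may assume that each has a single Kraus operator. We then keep the record in an additional register, so that the algorithm becomes
\begin{equation}\label{eq:algorithm}
A_qO_qA_{q-1}\cdots A_1O_1A_0\ket0 .
\end{equation}
Here $O_j$ is the $j$'th query and $A_j$ is an isometry that appends to the record. No operation alters what is already in the record.

\section{Background}
The results relate to three lines of work, which we review together with the ideas borrowed from them.

\subsection{Quantum policy evaluation}
Amplitude estimation approximates the acceptance probability of a unitary circuit to within $\epsilon$, with probability at least $8/\pi^2$, from $\BigO(1/\epsilon)$ uses of the circuit and its inverse and $\BigO(\log(1/\epsilon))$ further qubits. Amplitude amplification distinguishes acceptance probability $0$ from at least $\epsilon$ with $\BigO(1/\sqrt\epsilon)$ uses \citep{Brassard2002}. Applying these to the circuit that stores all of $s_0,a_0,\dots,s_T$ gives the second half of the following lemma. The first half is plain sampling.

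\begin{lemma}\label{lem:upper}
\textbf{Standard upper bounds.} Let $2^{-k}\le\epsilon<1$. With $\BigO(k)$ qubits, $V(d_0)$ can be estimated to within $\epsilon$ from $\BigO(T/\epsilon^2)$ queries, and $V(d_0)=0$ can be distinguished from $V(d_0)\ge\epsilon$ with $\BigO(T/\epsilon)$ queries. With $\BigO(Tk)$ qubits, these tasks take $\BigO(T/\epsilon)$ and $\BigO(T/\sqrt\epsilon)$ queries.
\end{lemma}

\subsection{Eliminating intermediate measurements}
Deferring measurements makes a computation unitary, at the price of space proportional to its running time. \citet{Fefferman2021} preserve space but lose a factor exponential in the space in running time. \citet{Girish2022} nearly preserve both, for measurements that do not allow a qubit to be reset.

The closest earlier result is due to \citet{Zhandry2024}. He shows that a black-box compiler that removes general measurements must incur one of the first two costs. His hard computation is a chain whose steps leave garbage behind, and we follow this outline. His oracle is a unitary built from Haar random states, and his proof counts copies of these unclonable states. A truth table has no such conserved quantity. His lower bound also concerns unitary algorithms, whereas two of our three theorems allow measurement and reset.

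\subsection{Query--space trade-offs and Forrelation}
Most quantum query--space trade-offs concern problems with long outputs \citep{Klauck2007,Hamoudi2023,Beame2024}. Like those works, we account for $M$ qubits by a factor $2^M$ set against an exponentially small bound. \citet{Gao2026} prove a trade-off for a function with a one-bit output and show that a query advantage can be lost in small space. We are not aware of an earlier superpolynomial gap for a decision problem relative to a classical oracle in which the smaller memory is already much larger than a query address.

Correlating one table with the Fourier transform of another is the idea behind Forrelation \citep{Aaronson2010,Aaronson2015}. Hiding a sparse set in this way appears in work on QMA versus QCMA \citep{Zhandry2025,Bostanci2025}. Our expansion of the state is a form of the recording method \citep{Zhandry2019}, and the marked set of Section~\ref{sec:influence} plays the role of a subcube in the partition bound \citep{Jain2010}. To pass from second derivatives to a Forrelation lower bound we follow \citet{Raz2019}, in the Gaussian interpolation form of \citet{Bansal2021}.

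\section{Seeded policies and Fourier policies}\label{sec:policies}
\subsection{Seeded policies}
Call a policy \emph{seeded} if its action is a tabulated function of the state and a fresh uniform seed $\omega\in\{0,1\}^k$. A finite-precision Gaussian kernel policy with a classically computed mean is of this form. The next lemma combines standard tools, and its proof is given in Appendix~\ref{app:seeded}. Seeds were used to save qubits in Monte Carlo simulation by \citet{Miyamoto2020}.

\begin{lemma}\label{lem:seeded}
\textbf{Seeded policies need little quantum memory.} Let $T\ge2$. For a seeded policy, $V(d_0)$ can be estimated to within $\epsilon$ with $\BigO(k\sqrt T+\log(1/\epsilon))$ qubits and $\BigO(T/\epsilon)$ queries. It can also be estimated with $\BigO(k\log T+\log(1/\epsilon))$ qubits and $\BigO(T^{\log_23}/\epsilon)$ queries.
\end{lemma}

\subsection{Hard instances for Fourier policies}\label{sec:hard}
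Fix a number of chains $n$, a length $L$ and hidden bits $c\in\{\pm1\}^n$. Put $\delta=N^{-1/50}$. A \emph{vertex} is a triple $v=(x,t,u)$ with chain $x\in[n]$, layer $t\in\{0,\dots,L\}$ and label $u=u(v)\in\{0,1\}^k$. A \emph{cell} is a pair $(v,w)$ of vertices in the same chain, with its head $w$ one layer after its tail $v$. The layer of a cell is that of its tail, and the $N$ cells with tail $v$ form the \emph{row} of $v$. We draw the following variables independently.
\begin{itemize}
\item For each cell, $z_{vw}$ is $0$ with probability $1-\delta$ and $\pm\delta^{-1/2}$ with probability $\delta/2$ each. The cell is an \emph{edge} if $z_{vw}\ne0$.
\item For each vertex in a layer $t\ge1$, $h_v$ is a uniform sign. In layer $0$ of chain $x$ we set $h_v=c_x$.
\item For each vertex in a layer $t<L$ and each $y\in\{0,1\}^k$, $U_{v,y}$ is uniform on $[-1,1]$.
\end{itemize}
Let
\begin{equation*}
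g_v(y)=N^{-1/2}\sum_w z_{vw}(-1)^{y\cdot u(w)}
\end{equation*}
be the Hadamard transform of a row. The instance is determined by four families of signs:
\begin{itemize}
\item the \emph{feature sign} $f(v,y)$, which is $1$ if $U_{v,y}\le\frac12\sin g_v(y)$ and $-1$ otherwise;
\item the \emph{edge sign} of a cell, which is $-1$ on edges and $1$ otherwise;
\item the \emph{link sign} of a cell $(v,w)$, which is $h_vh_w$ on edges and $1$ otherwise;
\item the \emph{terminal sign} $h_v$ of a vertex in layer $L$.
\end{itemize}

A state is a pair $(v,\beta)$ with $\beta\in\{\pm1\}$, and chain $x$ starts in $s^{(x)}=((x,0,0^k),1)$. Before layer $L$, the feature table at $(v,\beta)$ is $f(v,\cdot)$, and an action is read as the label of a vertex $w$ in the next layer. If $(v,w)$ is an edge, the state moves to $(w,\beta h_vh_w)$, and otherwise it is unchanged. States in layer $L$ are absorbing, have constant features and have reward $\one[\beta h_v=1]$. All other rewards are zero. For $n,L\le N^{1/1000}$ and large $k$ the states fit in $2k$ bits. Unused strings are absorbing and have constant features.

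The identity $\beta h_v=c_x$ holds throughout an episode from $s^{(x)}$. Hence
\begin{equation}\label{eq:value}
V(s^{(x)})=\rho_x\one[c_x=1],
\end{equation}
where $\rho_x$ is the probability that this episode reaches layer $L$. The variables $\rho_x$ are independent, identically distributed and unaffected by $c$.

\begin{lemma}\label{lem:traverse}
\textbf{The Fourier policy traverses the chains.} Let $k$ be sufficiently large, $n\le N^{1/1000}$, $20\le L\le N^{1/1000}$ and $T\ge80L$. With probability at least $0.999$, we have $\rho_x\ge0.9$ for all $x\in[n]$.
\end{lemma}
The proof is given in Appendix~\ref{app:traverse}.

It is convenient to let algorithms access the signs directly. Write them as $(b_i)_i$, including one dummy sign equal to $1$. A \emph{sign query} is an operator
\begin{equation*}
O_j=\sum_i b_iQ_{j,i},
\end{equation*}
where the $Q_{j,i}$ are input-independent orthogonal projectors that sum to the identity and preserve the record. A sign can be read into an ancilla with one sign query and two Hadamard gates. A table entry depends on at most four signs, whose addresses are determined by that of the entry. Computing and uncomputing these signs turns an $(M,q)$-algorithm into an $(M+4,8q)$-algorithm with sign queries, and preserves unitarity.

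\section{Analysis of algorithms with few qubits}\label{sec:analysis}
Throughout this section we fix an $(M,q)$-algorithm with sign queries and a one-bit output. We assume that $k$ exceeds a sufficiently large absolute constant and that
\begin{equation}\label{eq:standing}
L\ge20,\qquad 1\le n,q\le N^{1/1000},\qquad M\le Lk/10 .
\end{equation}
For fixed $c$, a state of the algorithm is a vector-valued function of $(z,h,U)$. Norms and inner products include the expectation over these variables unless they are declared fixed. We write $c^x$ for $c$ with its $x$'th entry flipped.

\subsection{Smoothing the feature signs}
Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and put
\begin{equation*}
\Gamma(t,U)=\exp\Big(\ii\pi\,\vartheta\big((U-\tfrac12\sin t)/\delta\big)\Big).
\end{equation*}
This function is $2\pi$-periodic in $t$ and satisfies $\vert\partial_t^m\Gamma\vert\le C\delta^{-m}$ for $m\le4$. The \emph{smoothed run} replaces each feature sign $f(v,y)$ by the phase $\Gamma(g_v(y),U_{v,y})$.

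\begin{lemma}\label{lem:smooth}
\textbf{Smoothing.} The final states of the original and smoothed runs differ in norm by at most $q\sqrt{8\delta}$.
\end{lemma}
\begin{proof}
The two phases agree unless $U_{v,y}$ is within $\delta$ of $\frac12\sin g_v(y)$. Condition on $z$, $h$ and all feature signs, which fixes every state of the original run. Each $U_{v,y}$ is then uniform on an interval of length at least $1/2$ with $\frac12\sin g_v(y)$ as an endpoint. Each phase therefore changes with probability at most $2\delta$. The difference of the two query operators, applied to a state of the original run, has squared norm at most $8\delta$. Summing over the queries, as in the hybrid argument of \citet{Bennett1997}, proves the claim.
\end{proof}

From now on $O_j(c)$ denotes the smoothed query. We write $\Psi_j(c)$ for the state just before it and $\Psi(c)=\Psi_{q+1}(c)$ for the final state. We factor $O_j(c)=O_j^{\mathrm{env}}(c)\,O_j^{\mathrm{feat}}$, where $O_j^{\mathrm{feat}}$ applies the feature phases and $O_j^{\mathrm{env}}(c)$ applies all other signs.

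\subsection{Configurations}
The functions of one variable $z_{vw}$ have the orthonormal basis
\begin{equation*}
1,\qquad z_{vw},\qquad (z_{vw}^2-1)/\sqrt{\delta^{-1}-1}.
\end{equation*}
Those of one random sign $h_v$ have the basis $1,h_v$. The product basis is indexed by \emph{configurations} $(D,B,F)$. Here $D$ is the set of cells carrying the second function, $B$ is the set of cells carrying the third, and $F$ is the set of vertices carrying $h_v$. We identify a function of the configuration with the operator that is diagonal in this basis. Such operators commute with the $A_j$ and the $Q_{j,i}$.

A configuration \emph{touches} a vertex if that vertex lies in $F$ or is an endpoint of a cell in $D\cup B$. For a vector-valued function $\Xi$ with coefficients $\Xi_{D,B,F}$, define
\begin{equation*}
\mathcal E(\Xi)=\sum_{D,B,F}(\vert D\vert+\vert B\vert+\vert F\vert)\norm{\Xi_{D,B,F}}^2=\frac12\sum_\ell\norm{\Xi-\Xi^{(\ell)}}^2,\qquad \norm\Xi_*^2=\norm\Xi^2+\mathcal E(\Xi).
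\end{equation*}
The index $\ell$ runs over the random coordinates of $z$ and $h$, and $\Xi^{(\ell)}$ is $\Xi$ with coordinate $\ell$ independently resampled. The two expressions agree because $\frac12\norm{\Xi-\Xi^{(\ell)}}^2$ is the weight of the basis functions that depend on coordinate $\ell$.

\begin{lemma}\label{lem:energy}
\textbf{Growth of configurations.} For real $s$, and for $O$ equal to $O_j(c)$ or $O_j^{\mathrm{feat}}$,
\begin{equation*}
\norm{\ee^{\ii sg_v(y)}\Xi}_*\le\norm\Xi_*+\vert s\vert\sqrt{2/\delta}\,\norm\Xi,\qquad \norm{O\Xi}_*\le\norm\Xi_*+C\delta^{-3/2}\norm\Xi .
\end{equation*}
Both bounds also hold with $U$ fixed. In particular, $\norm{\Psi_j(c)}_*\le Cq\delta^{-3/2}$.
\end{lemma}
\begin{proof}
Let $O=\sum_ib_iQ_i$ with $\vert b_i\vert=1$, and suppose that $\frac12\sum_\ell\vert b_i-b_i^{(\ell)}\vert^2\le\kappa^2$ pointwise for every $i$. The identity
\begin{equation*}
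O\Xi-O^{(\ell)}\Xi^{(\ell)}=(O-O^{(\ell)})\Xi+O^{(\ell)}(\Xi-\Xi^{(\ell)})
\end{equation*}
gives $\mathcal E(O\Xi)^{1/2}\le\mathcal E(\Xi)^{1/2}+\kappa\norm\Xi$, and hence $\norm{O\Xi}_*\le\norm\Xi_*+\kappa\norm\Xi$. The function $g_v(y)$ depends on $N$ coordinates, and each moves it by at most $2/\sqrt{\delta N}$. A $\lambda$-Lipschitz function of $g_v(y)$ thus has $\kappa\le\lambda\sqrt{2/\delta}$. Every other sign depends on at most three coordinates and has $\kappa\le\sqrt6$. The last claim follows because the $A_j$ preserve $\norm\cdot_*$.
\end{proof}

Call a function $W$ from configurations to $[-1,1]$ \emph{leaf-blind} if
\begin{equation*}
W(D\cup\{(v,w)\},B,F)=W(D,B,F)\quad\text{whenever $(D,B,F)$ does not touch $w$.}
\end{equation*}
The next lemma expresses that a feature query, up to a small error, only attaches and detaches cells whose heads are otherwise untouched.

\begin{lemma}\label{lem:commute}
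\textbf{Feature queries act on leaves.} If $W$ is leaf-blind, then $\norm{[W,O_j^{\mathrm{feat}}]\Psi_j(c)}\le\sqrt\delta$ for every $j$ and $c$.
\end{lemma}
\begin{proof}
Fix $U$, and let $J_w$ project onto the configurations that touch $w$. Multiplication by $z_{vw}$ is self-adjoint, acts only on the cell $(v,w)$ and maps $1$ to $z_{vw}$. If it connects two configurations and one of them does not touch $w$, the other is therefore obtained by adding $(v,w)$ to $D$. In that case $W$ agrees on the two. Hence $[W,z_{vw}]=J_w[W,z_{vw}]J_w$, and this operator has norm at most $2\delta^{-1/2}$. Since $\sum_w\norm{J_w\Xi}^2\le2\mathcal E(\Xi)$, we obtain for $g=g_v(y)$
\begin{equation*}
\vert\langle\Xi',[W,g]\Xi\rangle\vert\le\frac2{\sqrt{\delta N}}\sum_w\norm{J_w\Xi'}\norm{J_w\Xi}\le\frac4{\sqrt{\delta N}}\norm{\Xi'}_*\norm\Xi_* .
\end{equation*}
For a nonzero integer $m$ we have $[W,\ee^{\ii mg}]=\ii\int_0^m\ee^{\ii(m-s)g}[W,g]\ee^{\ii sg}\,ds$. By Lemma~\ref{lem:energy}, each exponential in the integral increases $\norm\cdot_*$ by a factor of at most $3\vert m\vert\delta^{-1/2}$. Thus
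\begin{equation*}
\vert\langle\Xi',[W,\ee^{\ii mg}]\Xi\rangle\vert\le36\vert m\vert^3\delta^{-3/2}N^{-1/2}\norm{\Xi'}_*\norm\Xi_* .
\end{equation*}
Expand $\Gamma(t,U_{v,y})=\sum_m\hat\Gamma_m\ee^{\ii mt}$. Cauchy--Schwarz and Parseval's identity give
\begin{equation*}
\sum_m\vert m\vert^3\vert\hat\Gamma_m\vert\le C\Big(\sum_mm^8\vert\hat\Gamma_m\vert^2\Big)^{1/2}\le C\delta^{-4}.
\end{equation*}
We apply the resulting bound to $Q_{j,i}\Xi'$ and $Q_{j,i}\Xi$ for each feature address $i$. Summing over $i$ and averaging over $U$ by Cauchy--Schwarz yields
\begin{equation*}
\vert\langle\Xi',[W,O_j^{\mathrm{feat}}]\Xi\rangle\vert\le C\delta^{-11/2}N^{-1/2}\norm{\Xi'}_*\norm\Xi_* .
\end{equation*}
Now take $\Xi=\Psi_j(c)$ and $\Xi'=[W,O_j^{\mathrm{feat}}]\Xi$. Since $W$ does not increase $\norm\cdot_*$, Lemma~\ref{lem:energy} bounds both starred norms by $Cq\delta^{-3/2}$. As $N^{-1/2}=\delta^{25}$, we conclude that $\norm{\Xi'}^2\le Cq^2\delta^{33/2}\le\delta$.
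\end{proof}

\subsection{Reading a hidden bit requires a complete path}
Let $\mathcal C_x(D)$ consist of layer $0$ of chain $x$ and all vertices reachable from it along directed paths in $D$. We say that $D$ contains a \emph{complete path} in chain $x$ if $\mathcal C_x(D)$ meets layer $L$. For fixed $x$, define
\begin{equation*}
W_x=(-1)^{\vert F\cap\mathcal C_x(D)\vert},\qquad \Lambda_j=\sum_{v\text{ in layer }L}Q_{j,v}\,\one[v\in\mathcal C_x(D)],
\end{equation*}
where $Q_{j,v}$ addresses the terminal sign of $v$. The operator $\Lambda_j$ is a projector, and every configuration in its range contains a complete path in chain $x$.

\begin{lemma}\label{lem:hybrid}
\textbf{Flipping a hidden bit.} Let $G_j$ be the smoothed evolution with hidden bits $c^x$, from just before query $j$ to the end. Then
\begin{equation*}
\Big\lVert W_x\Psi(c)-\Psi(c^x)+2\sum_{j=1}^qG_j\Lambda_jW_x\Psi_j(c)\Big\rVert\le Cq^2\sqrt\delta .
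\end{equation*}
\end{lemma}
\begin{proof}
Call a configuration \emph{tidy} if $B=\emptyset$ and no two cells of $D$ share a head. Let $\Pi$ project onto the tidy configurations. Both $\Pi$ and $W_x$ are leaf-blind. For $W_x$, note that adding a cell with untouched head $w$ can add only $w$ to $\mathcal C_x(D)$, and $w\notin F$.

\emph{Step 1: the state stays nearly tidy.} The edge and link signs of a cell $e=(v,w)$ have the form $1+\one[z_e\ne0](\psi-1)$, with $\psi=-1$ and $\psi=h_vh_w$ respectively. Let $\hat O_j(c)$ be $O_j^{\mathrm{env}}(c)$ with each $\one[z_e\ne0]$ replaced by the projector $\one[e\in D]$. This operator is unitary and preserves $D$ and $B$.

A tidy vector is the sum of a part proportional to $z_e$ and a part independent of $z_e$. Both indicators fix the first part. On the second, one indicator vanishes and the other multiplies the norm by $\sqrt\delta$. Therefore
\begin{equation}\label{eq:ideal}
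\norm{(O_j^{\mathrm{env}}(c)-\hat O_j(c))\Pi}\le2\sqrt\delta .
\end{equation}
The norm of the untidy part of the state grows by at most $\sqrt\delta$ under $O_j^{\mathrm{feat}}$, by Lemma~\ref{lem:commute}, and by at most $2\sqrt\delta$ under $O_j^{\mathrm{env}}(c)$, by Eq.~\ref{eq:ideal}. It starts at zero, so it never exceeds $3q\sqrt\delta$.

\emph{Step 2: an exact identity on tidy vectors.} Put $\varepsilon_v=-1$ if $v\in\mathcal C_x(D)$ and $\varepsilon_v=1$ otherwise, and write $h_v(c)$ to show the dependence of layer $0$ on $c$. In layers $t\ge1$, multiplication by $h_v$ toggles the membership of $v$ in $F$. In layer $0$ it is a scalar. In both cases $W_xh_v(c)W_x=\varepsilon_vh_v(c^x)$.

If a tidy configuration has $(v,w)\in D$, then this is the only cell of $D$ entering $w$, so $\varepsilon_v=\varepsilon_w$. The link signs in $\hat O_j$ thus acquire no extra factor, while the terminal sign of $v$ acquires the factor $\varepsilon_v$. This proves
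\begin{equation}\label{eq:gauge}
W_x\hat O_j(c)\Pi=\hat O_j(c^x)(1-2\Lambda_j)W_x\Pi .
\end{equation}

\emph{Step 3: telescoping.} Apply Eq.~\ref{eq:gauge} to $O_j^{\mathrm{feat}}\Psi_j(c)$. Use Eq.~\ref{eq:ideal} on both sides, Step 1 to remove $\Pi$, and Lemma~\ref{lem:commute} to move $W_x$ past $O_j^{\mathrm{feat}}$. The operators $\Lambda_j$ and $O_j^{\mathrm{feat}}$ commute, since they act on different addresses. We obtain
\begin{equation*}
\norm{W_xO_j(c)\Psi_j(c)-O_j(c^x)(1-2\Lambda_j)W_x\Psi_j(c)}\le Cq\sqrt\delta .
\end{equation*}
Let $G_{q+1}$ be the identity. The vector $G_jW_x\Psi_j(c)$ equals $W_x\Psi(c)$ for $j=q+1$. It equals $\Psi(c^x)$ for $j=1$, because $\Psi_1$ has the empty configuration. By the last display, its increment from $j$ to $j+1$ is $-2G_j\Lambda_jW_x\Psi_j(c)$ up to an error $Cq\sqrt\delta$. Summing the increments proves the lemma.
\end{proof}

\subsection{Cancelling a complete path requires memory}
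Write $z_e=\sigma_e\vert z_e\vert$, with independent uniform signs $\sigma_e$. The basis function of $(D,B,F)$ depends on these signs through the character $\prod_{e\in D}\sigma_e$.

Fix a chain $x$ and a set of layers $I\subseteq\{0,\dots,L-1\}$ with $\vert I\vert\ge3L/4$. An \emph{$I$-fragment} consists of one cell $e_t=(v_t,w_t)$ of chain $x$ in each layer $t\in I$, such that $w_t=v_{t+1}$ whenever $t,t+1\in I$. Every complete path contains an $I$-fragment.

\begin{lemma}\label{lem:weight}
\textbf{Fourier weight of an amplitude on paths.} Let $\sigma$ collect the signs of the cells of chain $x$ in the layers $I$, and fix all other variables, including all magnitudes $\vert z_e\vert$. Let $G$ be a product of at most $q$ smoothed queries and of isometries that do not depend on $\sigma$. Let $\varphi(\sigma)=\bra\zeta G\ket{\zeta'}$ for fixed unit vectors $\zeta,\zeta'$. Then its Fourier coefficients satisfy
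\begin{equation*}
\sum_{S\text{ contains an $I$-fragment}}\vert\hat\varphi(S)\vert^2\le2^{-M-L}N^{-1}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\sigma^E$ be $\sigma$ with the signs in $E$ flipped. Put $\partial_e\varphi(\sigma)=(\varphi(\sigma)-\varphi(\sigma^{\{e\}}))/2$, and $\partial_\gamma=\prod_{e\in\gamma}\partial_e$ for a fragment $\gamma$. The operator $\partial_\gamma$ keeps exactly the characters that contain $\gamma$. It therefore suffices to bound $\sum_\gamma\E\vert\partial_\gamma\varphi\vert^2$.

Only the feature phases of $v$ depend on $\sigma_{vw}$. Let $Q_i^{(v)}$ project onto their addresses in query $i$. Then
\begin{equation}\label{eq:derivative}
\partial_{vw}O_i=Q_i^{(v)}(\partial_{vw}O_i)Q_i^{(v)},\qquad\norm{\partial_{vw}O_i}\le\lambda:=C\delta^{-3/2}N^{-1/2},
\end{equation}
for every $\sigma$. Moreover, $\partial_e\partial_{e'}O_i=0$ for cells $e,e'$ in different rows.

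We use the discrete product rule in the form where $\partial_e$ acts on one query and flips $\sigma_e$ in all earlier queries. Applying it to each cell of $\gamma$ gives $\partial_\gamma\varphi=\sum_\tau\varphi_{\gamma,\tau}$, summed over the injections $\tau:I\to[q]$. In $\varphi_{\gamma,\tau}$, query $\tau(t)$ is replaced by $\partial_{e_t}O_{\tau(t)}$, and the factor at time $i$ is evaluated at $\sigma^{E_i}$ with $E_i=\{e_t:\tau(t)>i\}$.

Fix $\tau$. Among the pairs $t,t+1\in I$, let $m_+$ count those with $\tau(t+1)>\tau(t)$, and let $m_-$ count the others. We claim that
\begin{equation}\label{eq:peel}
\sum_\gamma\E\vert\varphi_{\gamma,\tau}\vert^2\le(\lambda^2N)^{\vert I\vert}N^{-\max\{m_+,m_-\}}.
\end{equation}

Fix $\sigma$ and multiply $\bra\zeta$ by the factors from the latest to the earliest. Once the factor at time $i$ is included, the resulting bra depends on $\gamma$ only through the cells $e_t$ with $\tau(t)\ge i$. Track the sum of its squared norms over all choices of these cells that occur in a fragment. Isometries and undifferentiated queries do not increase this sum.

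At time $i=\tau(t)$, a bra $\bra\chi$ is extended by a cell $(v,w)$. By Eq.~\ref{eq:derivative}, the new squared norm is at most $\lambda^2\norm{Q_i^{(v)}\chi}^2$. The sum over $v$ is at most $\lambda^2\norm\chi^2$, because the projectors are orthogonal. The sum over $w$ costs a factor $N$, unless $t+1\in I$ and $\tau(t+1)>\tau(t)$. In that case $w=v_{t+1}$ has already been chosen, and there is no such factor. This proves Eq.~\ref{eq:peel} with $m_+$ in place of the maximum.

For $m_-$, substitute $\sigma^\gamma$ for $\sigma$ in each summand, which leaves its expectation unchanged. The factor at time $i$ now depends on $\gamma$ only through the cells with $\tau(t)\le i$. The same argument, applied to $\ket{\zeta'}$ from the earliest factor to the latest, saves a factor $N$ for each pair with $\tau(t+1)<\tau(t)$. This proves the claim.

Each layer outside $I$ removes at most two of the $L-1$ consecutive pairs, so $m_++m_-\ge L/2-1$. There are at most $q^{\vert I\vert}$ injections. The triangle inequality now gives
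\begin{equation*}
\sum_\gamma\E\vert\partial_\gamma\varphi\vert^2\le(Cq^2\delta^{-3})^LN^{1/2-L/4}.
\end{equation*}
By Eq.~\ref{eq:standing}, $2Cq^2\delta^{-3}\le N^{0.07}$ and $2^M\le N^{0.1L}$. The right-hand side times $2^{M+L}$ is thus at most $N^{0.5-0.08L}\le N^{-1}$.
\end{proof}

Call chain $x$ \emph{marked} if $D$ contains cells of chain $x$ in more than $L/4$ layers. Let $R=R(D)$ be the set of marked chains, and let $\Pi_x=\one[x\notin R]$. The following lemma is the only place where the dimension of the quantum register is used.

\begin{lemma}\label{lem:memory}
\textbf{Marks persist.} In the notation of Lemma~\ref{lem:hybrid}:\\
\textbf{a)} $\norm{\Pi_xG_j\Lambda_j}\le N^{-1/2}$;\\
\textbf{b)} if the algorithm is unitary, then $\norm{\Lambda_j\Psi_j(c)}\le N^{-1/2}$.
\end{lemma}
\begin{proof}
\textbf{a)} Let $\E_I$ average over the signs $\sigma$ of Lemma~\ref{lem:weight}. It projects onto the configurations in which $D$ has no cell of chain $x$ in the layers $I$. Hence $\Pi_x\le\sum_I\E_I$, where the sum has at most $2^L$ terms, each with $\vert I\vert\ge3L/4$.

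Let $\Xi$ lie in the range of $\Lambda_j$. Fix $I$, all variables other than $\sigma$, and the record at time $j$. The corresponding component of $\Xi$ is $\sum_{m=1}^{2^M}\xi_m(\sigma)\ket m$, and every character in each $\xi_m$ contains an $I$-fragment. For a unit vector $\zeta$, Parseval's identity and Lemma~\ref{lem:weight} give
\begin{equation*}
\Big\vert\sum_m\E_I\big[\bra\zeta G_j\ket m\,\xi_m\big]\Big\vert^2\le2^{-M-L}N^{-1}\Big(\sum_m(\E_I\vert\xi_m\vert^2)^{1/2}\Big)^2\le2^{-L}N^{-1}\sum_m\E_I\vert\xi_m\vert^2 .
\end{equation*}
The averaged vector does not depend on $\sigma$, so the supremum over $\zeta$ bounds its squared norm. Components with different records remain orthogonal under $\E_IG_j$. Summing over records and averaging over the fixed variables gives $\norm{\E_IG_j\Xi}^2\le2^{-L}N^{-1}\norm\Xi^2$. Summing over $I$ proves the claim.

\textbf{b)} There is no record, so $\Psi_j(c)$ consists of $2^M$ amplitudes. Apply Lemma~\ref{lem:weight} to each of them with $I=\{0,\dots,L-1\}$, and average over the other variables.
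\end{proof}

\subsection{Dependence on the hidden bits}\label{sec:influence}
Let $p(c)$ be the acceptance probability of the original, unsmoothed algorithm, averaged over $(z,h,U)$. Extend $p$ multilinearly to $[-1,1]^n$. Then $p(\mu)$ is the acceptance probability for independent hidden bits with means $\mu_x$.

\begin{theorem}\label{th:main}
\textbf{Derivative bounds for algorithms with few qubits.} Suppose that $k$ is sufficiently large and that Eq.~\ref{eq:standing} holds. Put $K=4q/L$. For all $c\in\{\pm1\}^n$ and $\mu\in[-\frac12,\frac12]^n$:\\
\textbf{a)} if the algorithm is unitary, then $\vert p(c)-p(c^x)\vert\le1/100$ for every $x$;\\
\textbf{b)} $\sum_x\vert p(c)-p(c^x)\vert\le K+1$;\\
\textbf{c)} $\vert\sum_x\partial_xp(\mu)\vert\le2\sqrt K+1$;\\
\textbf{d)} $\sum_{x\ne y}\vert\partial_x\partial_yp(\mu)\vert\le4K^2+1$.
\end{theorem}
\begin{proof}
Put $\eta=q^2\sqrt\delta$. Then $n^2\eta\le N^{-0.006}$, which tends to zero with $k$. By Lemma~\ref{lem:smooth}, smoothing changes each $p(c)$ by $\BigO(\eta)$.

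\textbf{a)} Lemmas~\ref{lem:hybrid} and \ref{lem:memory}b give $\norm{W_x\Psi(c)-\Psi(c^x)}=\BigO(\eta)$, since $W_x$ commutes with $\Lambda_j$. The unitary $W_x$ also commutes with the projector onto acceptance, so the claim follows.

For the other parts, let $\mathbb P_c$ be the joint law obtained by measuring the output $Y\in\{0,1\}$ and the set $R$ in $\Psi(c)$. Each phase depends on at most one row of $z$. Expanding Eq.~\ref{eq:algorithm} therefore shows that $D$ meets at most $q$ rows. A marked chain accounts for more than $L/4$ of them, so $\vert R\vert\le K$ with certainty.

Lemmas~\ref{lem:hybrid} and \ref{lem:memory}a give $\norm{\Pi_xW_x\Psi(c)-\Pi_x\Psi(c^x)}=\BigO(\eta)$. As $W_x$ commutes with the measurement, every function $\chi$ with $\vert\chi\vert\le1$ satisfies
\begin{equation}\label{eq:local}
\E_c\big[\chi(Y,R)\one[x\notin R]\big]=\E_{c^x}\big[\chi(Y,R)\one[x\notin R]\big]+\BigO(\eta).
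\end{equation}

\textbf{b)} Taking $\chi=Y$ and $\chi=1$ gives $\vert p(c)-p(c^x)\vert\le\mathbb P_c(x\in R)+\BigO(\eta)$. Now sum over $x$.

\textbf{c)} Draw the $c_x$ independently with means $\mu_x$, and then draw $(Y,R)$ from $\mathbb P_c$. Put $\xi_x=(c_x-\mu_x)/(1-\mu_x^2)$. We have $\vert\xi_x\vert\le2$, and $\E[\xi_x\psi(c_x)]=(\psi(1)-\psi(-1))/2$ for any function $\psi$. Condition on the bits other than $c_x$ and apply Eq.~\ref{eq:local}. This shows that $\E[\xi_x\chi\one[x\notin R]]=\BigO(\eta)$ for every function $\chi$ of $Y$, $R$ and the other bits with $\vert\chi\vert\le2$.

For $x\ne y$, we also use the decomposition $1=\one[x,y\in R]+\one[x\notin R]+\one[x\in R]\one[y\notin R]$. It follows that
\begin{align}
\partial_xp(\mu)&=\E[Y\xi_x\one[x\in R]]+\BigO(\eta),\label{eq:first}\\
\partial_x\partial_yp(\mu)&=\E[Y\xi_x\xi_y\one[x,y\in R]]+\BigO(\eta),\label{eq:second}\\
0=\E[\xi_x\xi_y]&=\E[\xi_x\xi_y\one[x,y\in R]]+\BigO(\eta).\label{eq:cross}
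\end{align}
Let $S=\sum_{x\in R}\xi_x$. Eq.~\ref{eq:cross} gives $\E S^2\le4K+\BigO(n^2\eta)$, and Eq.~\ref{eq:first} gives $\sum_x\partial_xp(\mu)=\E[YS]+\BigO(n\eta)$. The claim follows by Cauchy--Schwarz.

\textbf{d)} By Eq.~\ref{eq:second}, the sum is at most $4\E\vert R\vert^2+\BigO(n^2\eta)$.
\end{proof}

\section{Query complexity with limited quantum memory}
In this section $\alpha>0$ is a sufficiently small absolute constant, $T_0$ is a sufficiently large one, and
\begin{equation}\label{eq:range}
T_0\le T\le2^{\alpha k}.
\end{equation}
The proofs use the instances of Section~\ref{sec:hard} with $L=\lfloor T/80\rfloor$ and $n\le N^{1/1000}$. Eq.~\ref{eq:range} forces $k$ to be large, and Lemma~\ref{lem:traverse} applies. An algorithm with at most $\alpha Tk$ qubits and $q\le C2^{2\alpha k}$ queries satisfies Eq.~\ref{eq:standing} after conversion to sign queries. Theorem~\ref{th:main} then holds with $K\le Cq/T$.

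\subsection{Unitary algorithms}
\begin{theorem}\label{th:unitary}
\textbf{Measurements cannot be eliminated efficiently relative to a classical oracle.} Assume Eq.~\ref{eq:range}. Consider the task of deciding whether a given state of a tabulated instance has value $0$ or value at least $0.9$. With measurement and reset, $\BigO(k)$ qubits and $\BigO(T)$ queries suffice. Every unitary algorithm with at most $\alpha Tk$ qubits needs at least $2^{\alpha k}T$ queries.
\end{theorem}
\begin{proof}
For the upper bound, play one episode and output its reward. For the lower bound, take $n=1$. By Eq.~\ref{eq:value} and Lemma~\ref{lem:traverse}, a correct algorithm has $p(1)\ge0.999\cdot\frac23$ and $p(-1)\le\frac13$. With fewer than $2^{\alpha k}T$ queries, this contradicts Theorem~\ref{th:main}a.
\end{proof}
The memory threshold is optimal up to a constant factor, since deferring the measurements gives a unitary algorithm with $\BigO(Tk)$ qubits and $\BigO(T)$ queries.

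\subsection{An exponential trade-off for general algorithms}
An algorithm that may measure can read each hidden bit cheaply. We now choose a task that requires reading them in superposition. Let $n=2n'=2^{\lfloor k/1000\rfloor}$, and let $H$ be the symmetric orthogonal Hadamard matrix of order $n'$, with entries $\pm1/\sqrt{n'}$. Put
\begin{equation*}
\Phi(c)=\frac1{n'}\sum_{x,y\in[n']}H_{xy}\,c_x\,c_{n'+y}\in[-1,1].
\end{equation*}

\begin{definition}
\textbf{Value Forrelation.} The input is a tabulated instance in which each of $n$ fixed states $s^{(x)}$ has value $0$ or value at least $0.9$. Set $c_x=-1$ in the first case and $c_x=1$ in the second. The task is to decide whether $\Phi(c)\ge1/25$ or $\vert\Phi(c)\vert\le1/100$, under the promise that one of these holds.
\end{definition}
This is a partial Boolean function of $2^{\BigO(k)}$ input bits.

\begin{theorem}\label{th:exp}
\textbf{Exponential query--qubit trade-off.} Assume Eq.~\ref{eq:range}. Value Forrelation can be solved with $\BigO(Tk)$ qubits, $\BigO(T)$ queries and $\mathrm{poly}(T,k)$ gates. Every algorithm with at most $\alpha Tk$ qubits needs at least $2^{\alpha k}T$ queries, even with intermediate measurements and unlimited classical memory.
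\end{theorem}
\begin{proof}
For the upper bound, run a constant number $m$ of episodes from $s^{(x)}$ coherently. Apply the phase $-1$ if none is rewarded, and uncompute the episodes. This implements $\ket x\mapsto c_x\ket x$ with error at most $2\cdot10^{-m/2}$. One application of this map, on a uniform superposition over $[n]$, prepares the phase states of the two halves of $c$. Applying $H$ to one half and interfering the halves accepts with probability $(1+\Phi(c))/2$ \citep{Aaronson2015}. A constant number of repetitions decides the problem.

For the lower bound, suppose that fewer than $2^{\alpha k}T$ queries suffice. Repeating the algorithm a constant number of times on the same register reduces its error to $0.001$. Theorem~\ref{th:main} then applies with $K\le C2^{\alpha k}$.

For $\tau\in[0,1]$, let $X\in\mathbb R^n$ be a centred Gaussian vector with covariance $\left(\begin{smallmatrix}I&\tau H\\ \tau H&I\end{smallmatrix}\right)$. Given $X$, draw the $c_x$ independently with means $\frac12\sin X_x$. The acceptance probability is $\bar p(\tau)=\E\,p(\frac12\sin X)$, with the sine taken entrywise.

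At $\tau=0$ the vector $c$ is uniform, so $\E\Phi^2=1/n'$. Chebyshev's inequality and Lemma~\ref{lem:traverse} give $\bar p(0)\le10^4/n'+0.002\le0.01$.

Standard Gaussians $Z,Z'$ with correlation $\varrho$ satisfy $\E[\sin Z\sin Z']=\ee^{-1}\sinh\varrho$. At $\tau=1$ we therefore have
\begin{equation*}
\E\Phi=\frac1{4\ee n'}\sum_{x,y}H_{xy}\sinh H_{xy}\ge\frac1{4\ee}>0.09 .
\end{equation*}
Thus $\Phi\ge1/25$ with probability at least $0.05$, and $\bar p(1)\ge0.05\cdot0.999^2\ge0.04$.

On the other hand, Gaussian interpolation gives
\begin{equation*}
\bar p'(\tau)=\frac14\sum_{x,y\in[n']}H_{xy}\,\E\Big[\cos X_x\cos X_{n'+y}\,(\partial_x\partial_{n'+y}p)\big(\tfrac12\sin X\big)\Big].
\end{equation*}
By Theorem~\ref{th:main}d, $0.03\le\bar p(1)-\bar p(0)\le(4K^2+1)/\sqrt{n'}\le C2^{2\alpha k-k/2000}$. This is false for small $\alpha$ and large $k$.
\end{proof}

For example, let $T=k^{m-1}$ with a fixed integer $m\ge2$. Then $\BigO(k^m)$ qubits solve the problem in polynomial time, while $\alpha k^m$ qubits require exponentially many queries. A single query occupies only $\BigO(k)$ qubits.

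\subsection{Policy evaluation and policy gradient}
\begin{theorem}\label{th:value}
\textbf{Loss of the quadratic speedups.} Assume Eq.~\ref{eq:range} and $T2^{-\alpha k}\le\epsilon\le\alpha$. Consider algorithms with at most $\alpha Tk$ qubits, intermediate measurements and unlimited classical memory. In the worst case over tabulated instances and known $d_0$:\\
\textbf{a)} estimating $V(d_0)$ to within $\epsilon$ needs $\Omega(T/\epsilon^2)$ queries;\\
\textbf{b)} distinguishing $V(d_0)=0$ from $V(d_0)\ge\epsilon$ needs $\Omega(T/\epsilon)$ queries.\\
Both bounds are attained with $\BigO(k)$ qubits.
\end{theorem}
\begin{proof}
The upper bounds are in Lemma~\ref{lem:upper}. For the lower bounds we may assume $q\le T/\epsilon^2\le2^{2\alpha k}$. Let $d_0$ be uniform on $s^{(1)},\dots,s^{(n)}$.

\textbf{a)} Take $n=\lceil25/\epsilon^2\rceil$, and draw the hidden bits independently with a common mean $\mu=\pm10\epsilon$. Put $v_0=\frac12\E\rho_x$, which is at least $0.4$ by Lemma~\ref{lem:traverse}. By Eq.~\ref{eq:value}, $V(d_0)$ is an average of $n$ independent variables in $[0,1]$ with mean $v_0(1+\mu)$. By Chebyshev's inequality, with probability at least $0.99$ the difference $V(d_0)-v_0$ has the sign of $\mu$ and magnitude at least $3\epsilon$.

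Accept if the estimate exceeds $v_0$. The acceptance probability is at least $0.66$ for $\mu=10\epsilon$ and at most $0.34$ for $\mu=-10\epsilon$. Integrating Theorem~\ref{th:main}c between these two points gives $0.32\le20\epsilon(2\sqrt K+1)$. Hence $K=\Omega(1/\epsilon^2)$ and $q=\Omega(T/\epsilon^2)$.

\textbf{b)} Take $n=\lfloor0.9/\epsilon\rfloor$ and $c=(-1,\dots,-1)$, so that $V(d_0)=0$. For each $c^x$, we have $V(d_0)\ge\epsilon$ with probability at least $0.999$. A correct algorithm has $\vert p(c)-p(c^x)\vert\ge0.3$ for every $x$. Theorem~\ref{th:main}b gives $0.3n\le K+1$.
\end{proof}

One trainable parameter is enough to transfer the bound to learning. Let a one-qubit policy $\cos\theta\ket0+\sin\theta\ket1$ choose between a known payoff $v_0\in[0,1]$ and playing the episode. The resulting objective is $J(\theta)=v_0\cos^2\theta+V(d_0)\sin^2\theta$.

\begin{corollary}\label{cor:gradient}
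\textbf{Policy gradient and policy optimisation.} Under the assumptions of Theorem~\ref{th:value}, each of the following tasks needs $\Omega(T/\epsilon^2)$ queries in the worst case: estimating $J'(\pi/4)$ to within $\epsilon$, and finding $\theta$ with $J(\theta)\ge\max J-\epsilon$. Both take $\BigO(T/\epsilon^2)$ queries with $\BigO(k)$ qubits and $\BigO(T/\epsilon)$ queries with $\BigO(Tk)$ qubits.
\end{corollary}
\begin{proof}
We have $J'(\pi/4)=V(d_0)-v_0$. An estimate of $V(d_0)$ solves both tasks, which gives the upper bounds. For the lower bounds, use the instances and the number $v_0$ from the proof of Theorem~\ref{th:value}a. When $\vert V(d_0)-v_0\vert\ge3\epsilon$, an accurate gradient estimate has the sign of $V(d_0)-v_0$. So does $\sin^2\theta-\frac12$ for any $\epsilon$-optimal $\theta$. That proof therefore applies to both tasks.
\end{proof}

\section{Discussion}
We comment on the consequences for the design of policies and on the limits of the results.

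\subsection{Choosing a policy under a qubit budget}
The query bounds of \citet{Bossens2024} give coherent PQC policies and Gaussian kernel policies the same dependence on precision. Under a qubit budget, quantum and classical sampling of actions can behave differently. In a tabulated deterministic environment, a seeded Gaussian policy can be evaluated with $\BigO(T/\epsilon)$ queries using a vanishing fraction of the trajectory register. A Fourier policy may need a constant fraction of it before any asymptotic gain over sampling is possible.

The lower bounds cover algorithms that train critics or keep replay buffers, since classical memory and computation are unrestricted. They do not apply to every PQC. For instance, the Kronecker Representer PQC of \citet{Bossens2024} draws independent action bits with known probabilities, and can be seeded.

\subsection{Scope of the lower bounds}
The results are oracle results. The hard tables are random and exponentially large, and we prove nothing about explicit circuits. An unconditional explicit version would separate complexity classes that are not known to differ \citep{Zhandry2024}. The instances have no smoothness, and environments whose value functions lie in a known low-dimensional space may need much less memory. The constant $\alpha$ is very small and has not been optimised.

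Theorem~\ref{th:main} shows that the acceptance probability shares several properties of a classical decision tree of depth $\BigO(q/L)$. We have not shown that such a tree can simulate the algorithm. A simulation would extend the conclusion from the tasks above to every function of the hidden bits.

\section{Conclusion}
This paper determines, up to a constant factor, the quantum memory that several speedups require for Fourier policies in deterministic environments given as classical oracles. For horizons $T_0\le T\le2^{\alpha k}$, the worst-case threshold is $\Theta(Tk)$ qubits. Below it, unitary algorithms need $2^{\alpha k}T$ queries to predict the reward of one episode, and general algorithms need as many to decide Value Forrelation. For precisions between $T2^{-\alpha k}$ and $\alpha$, value and gradient estimation return to the sampling rate. Seeded policies avoid this threshold, so the cost is due to the way the quantum policy draws its actions.

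\appendix
\section{Proof of Lemma~\ref{lem:seeded}}\label{app:seeded}
Draw $m=\lceil10/\epsilon^2\rceil$ starting states and seed sequences, and keep them in the classical record. Each index $i\in[m]$ determines an episode. By Chebyshev's inequality, the average reward of these episodes is within $\epsilon/2$ of $V(d_0)$ with probability at least $0.9$.

Controlled on $\ket i$, the seed of any time step can be loaded and unloaded without queries. One step of episode $i$ can thus be implemented as $\ket{i,s,y}\mapsto\ket{i,s,y\oplus s'}$ with $\BigO(1)$ queries and $\BigO(k)$ clean ancillas. Following \citet{Bennett1989}, split a segment of the episode into $b$ parts. Compute the first $b-1$ checkpoints, apply the last part to the output register, and uncompute the checkpoints. With $j$ levels of recursion and $b^j\ge T$, the episode takes $\BigO((2b-1)^j)$ queries and $\BigO(jbk)$ qubits.

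Amplitude estimation over a uniform index $i$ finds the average reward to within $\epsilon/2$, with probability at least $0.8$, from $\BigO(1/\epsilon)$ such computations. The choices $(b,j)=(\lceil\sqrt T\rceil,2)$ and $(b,j)=(2,\lceil\log_2T\rceil)$ give the two bounds. The gates that load the seeds are not counted. \qed

\section{Proof of Lemma~\ref{lem:traverse}}\label{app:traverse}
Fix a vertex $v$ before layer $L$, and write $g=g_v$. Let $\nu_v$ be the probability that the policy selects an edge at $v$. Put
\begin{equation*}
X=\frac1N\sum_yf(v,y)g(y),\qquad Z=\frac1N\sum_wz_{vw}^2=\frac1N\sum_yg(y)^2 .
\end{equation*}
The amplitude of the action $u(w)$ is $\hat f(w)=N^{-1}\sum_yf(v,y)(-1)^{y\cdot u(w)}$, so $\sum_wz_{vw}\hat f(w)=\sqrt NX$. Cauchy--Schwarz over the edges gives $X^2\le Z\nu_v$.

We have $\E Z=1$ and $\mathrm{Var}\,Z\le1/(\delta N)$. Given $z$, the feature signs are independent with means $\frac12\sin g(y)$. Hence $X'=\frac1{2N}\sum_yg(y)\sin g(y)$ satisfies $\E(X-X')^2\le1/N$.

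For $y\ne y'$, the pair $(g(y),g(y'))$ is a sum of $N$ independent centred vectors with total covariance $I$. Each has norm at most $\sqrt{2/(\delta N)}$, so their third absolute moments sum to $\BigO((\delta N)^{-1/2})$. The functions $a\sin a$ and $ab\sin a\sin b$ have third derivatives bounded by $C(1+a^2+b^2)$. Replace the summands one at a time by Gaussians with the same covariance, and use Taylor's formula. This changes the expectation of either function by $\BigO((\delta N)^{-1/2})$ in total.

A standard Gaussian $G$ has $\E[G\sin G]=\ee^{-1/2}$, and the terms with $y=y'$ contribute $\BigO(1/N)$ to $\E X'^2$. It follows that
\begin{equation*}
\E\big(X-\tfrac12\ee^{-1/2}\big)^2\le C(\delta N)^{-1/2}.
\end{equation*}
Since $\frac12\ee^{-1/2}>0.3$, we have $X\ge\frac14$ and $Z\le\frac54$ except with probability $C(\delta N)^{-1/2}$. In that case $\nu_v\ge\frac1{20}$. Call $v$ \emph{bad} if $\nu_v<\frac1{20}$.

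Given the instance, let $\omega_x$ be the probability that the episode from $s^{(x)}$ visits a bad vertex. The episode visits at most one vertex per layer, and the choice of that vertex is independent of the rows and thresholds in its layer. Thus $\E\omega_x\le CL(\delta N)^{-1/2}$. By Markov's inequality and a union bound, all $\omega_x$ are at most $0.05$, except with probability $CnL(\delta N)^{-1/2}\le0.001$.

Until it reaches a bad vertex or layer $L$, the episode advances with probability at least $\frac1{20}$ in each step. The Chernoff bound gives $\mathbb P(\mathrm{Bin}(80L,\frac1{20})<L)\le\ee^{-L}$. Therefore $1-\rho_x\le\omega_x+\ee^{-L}\le0.1$. \qed

\end{document}
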